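\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\bls}{\widehat{\beta}_{\mathrm{LS}}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large Distance-constrained maximum likelihood with guaranteed finite-sample efficiency and minimax error up to the breakdown point}

\bigskip
ABSTRACT
\end{center}

Distance-constrained maximum likelihood (DCML) moves a robust estimator towards the maximum likelihood one by at most a given distance. The evidence that it is both efficient and robust in small samples has come from simulations. We prove both properties for a DCML estimator with a new starting point and a new estimate of the distance, in the normal linear model with $p$ normal predictors and $p/n$ bounded away from one. When $m$ of the $n$ observations are replaced arbitrarily, the minimax mean squared error is shown to be infinite if $2m\geq n-p-1$, and otherwise to equal
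\[
\frac{np+m^{2}}{(n-2m)(n-2m-p+1)}\binom{n}{p-1}^{2/(n-2m-p+1)}
\]
up to constant factors. A single equivariant DCML estimator attains this order for all $m$. Its finite-sample efficiency is at least $1-\eta^{p}$, where $\eta>0$ is chosen in advance. Its exact distribution is spherical, and is within $\eta^{p}$ in total variation of that of least squares.

\section{Introduction}

A robust estimator should lose little when the model holds, and should have a small error when part of the sample is corrupted. In regression these aims are traditionally expressed through the asymptotic efficiency and the breakdown point, and in that form they were reconciled by Yohai (1987) and by Gervini and Yohai (2002). Neither criterion determines the error for a given sample size $n$ and number of predictors $p$. Estimators designed for small samples were put forward by Bondell and Stefanski (2013), Maronna and Yohai (2015) and Smucler and Yohai (2015).

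The DCML estimator of Maronna and Yohai (2015) is, in the version for which they report results,
\begin{equation}
\hb=t\bls+(1-t)\hb_{0},\qquad t=\min\left(1,\sqrt{\delta/\widehat{d}(\hb_{0},\bls)}\right). \label{dcml}
\end{equation}
Here $\bls$ is the least squares estimator (LSE), $\hb_{0}$ is an MM-estimator, $\widehat{d}$ is a robust estimate of the Kullback-Leibler divergence, and $\delta$ is proportional to $p/n$. Their Theorem 1 says that all standardized linear combinations of $\hb$ have the same limit distribution when $p$ is fixed and $n\rightarrow\infty$. This distribution is then evaluated by Monte Carlo. They also show that DCML keeps the breakdown point of $\hb_{0}$. The two quantities that motivate the method, namely the finite-sample efficiency and the maximum mean squared error (MSE) under contamination, are studied by simulation.

Non-asymptotic bounds exist for other estimators. Gao (2020) showed that under Huber contamination of size $\varepsilon$ the deepest regression has squared error of the optimal order $p/n+\varepsilon^{2}$ with high probability, provided that this quantity is small enough. Diakonikolas et al.\ (2023) gave a fast algorithm with the optimal dependence on $\varepsilon$, and Diakonikolas et al.\ (2026) found the optimal rate when the Huber contamination affects only the responses. These results leave open the behavior for moderate $n/p$ and near breakdown. For a normal mean, Dalalyan and Minasyan (2022) combine a nearly optimal rate with asymptotic efficiency, and Peng and Neykov (2026) obtain the minimax risk for all $\varepsilon<1/2$ when the variance is known. We know of no corresponding result for regression.

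In this paper we find the order of the minimax MSE in regression for every number of outliers. We also show that one estimator of the form (\ref{dcml}) attains it, with finite-sample efficiency as close to one as desired. The estimator is not told the number of outliers, the error scale or the covariance of the predictors. The asymptotic theorem of Maronna and Yohai is replaced by a statement valid for each $n$.

Several earlier ideas enter the construction. Comparing two large subsamples through their intersection is the basis of the resilience criterion of Steinhardt et al.\ (2018); the stability of the LSE under deletions is studied by Azar et al.\ (2025). Adaptation by intersecting confidence sets goes back to Lepski (1990). For small contamination we use minimum distance estimation (Donoho and Liu, 1988), with a linearly invariant metric in the spirit of Davies (1993). The lower bound uses the two-point argument of Chen et al.\ (2018), and a second moment computation of the type used for spiked covariance models by Perry et al.\ (2018).

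Section \ref{secReg} states the result, defines the estimator and proves its properties. Section \ref{secLow} proves the lower bound.

\section{Regression}\label{secReg}

Let the rows $z_{i}=(x_{i},y_{i})$, $i=1,\ldots,n$, of the sample $Z$ be independent, with
\[
y_{i}=x_{i}'\beta+\sigma u_{i},\qquad x_{i}\sim\mathrm{N}_{p}(0,C),\qquad u_{i}\sim\mathrm{N}(0,1)\text{ independent of }x_{i}.
\]
The parameter is $\theta=(\beta,\sigma,C)$, with $\sigma>0$ and $C$ positive definite. Put $\theta_{0}=(0,1,\mathbf{I})$ and $\|a\|_{\theta}=(a'Ca)^{1/2}/\sigma$. Then $\|b-\beta\|_{\theta}^{2}$ is the standardized prediction error of $b$, and is also the divergence used by Maronna and Yohai. The maximum MSE of an estimator $T$ under $m$ outliers is
\[
\MSE_{m}(T)=\sup_{\theta}\E_{\theta}\sup_{Z^{\ast}}\|T(Z^{\ast})-\beta\|_{\theta}^{2},
\]
where $Z^{\ast}$ ranges over the samples that differ from $Z$ in at most $m$ rows. The finite-sample efficiency is $\mathrm{eff}(T)=\MSE_{0}(\bls)/\MSE_{0}(T)$, where $\MSE_{0}(\bls)=p/(n-p-1)$. Define
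\[
\mathcal{R}_{m}=\frac{np+m^{2}}{(n-2m)(n-2m-p+1)}\binom{n}{p-1}^{2/(n-2m-p+1)}.
\]

We fix $\kappa\in(0,1)$. The letters $c$ and $K$ denote positive constants that depend only on $\kappa$ and may change from line to line.

\begin{theorem}\label{main}
Let $1\leq p\leq\kappa n$ and $n\geq p+2$. For $A\geq1$, let $\hb$ be the estimator (\ref{dcml}) with $\delta=A^{2}p/n$ and with the $\hb_{0}$ and $\widehat{d}$ of Section \ref{secEst}. Then:

\begin{itemize}
\item[(a)] $\MSE_{m}(\hb)\leq KA^{2}\mathcal{R}_{m}$ for every $m$ with $2m\leq n-p-2$.

\item[(b)] With $\eta=(K/A)^{c}$, we have $\Prob_{\theta}(\hb\neq\bls)\leq\eta^{p}$ and $\mathrm{eff}(\hb)\geq1-\eta^{p}$.

\item[(c)] Under the model, the distribution of
\[
\sqrt{n-p+1}\ \frac{b'(\hb-\beta)}{\sigma\,(b'C^{-1}b)^{1/2}}
\]
is the same for all $b\neq0$ and all $\theta$. Its total variation distance to Student's distribution with $n-p+1$ degrees of freedom is at most $\eta^{p}$.

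\item[(d)] If every $p+1$ rows of a sample are linearly independent, then $\hb$ stays bounded when $m<(n-p)/2$ rows are replaced arbitrarily.

\item[(e)] Every estimator $T$ has $\MSE_{m}(T)\geq c\mathcal{R}_{m}$ if $2m\leq n-p-2$, and $\MSE_{m}(T)=\infty$ otherwise. This holds even if $m$, $\sigma$ and $C$ are known and only the responses are corrupted.
\end{itemize}
\end{theorem}

Three cases help to read the formula. Put $\varepsilon=m/n$.

\begin{itemize}
\item If $2m/(n-p)$ is bounded away from one, $\mathcal{R}_{m}$ has the order $p/n+\varepsilon^{2}$. By comparison, residual-based estimators such as the S- and MM-estimators have squared maximum bias of order $\varepsilon$ for small $\varepsilon$ (Yohai and Zamar, 1997).

\item If $p$ and $\varepsilon<1/2$ are fixed and $n\rightarrow\infty$, then $\mathcal{R}_{m}\rightarrow\varepsilon^{2}/(1-2\varepsilon)^{2}$.

\item If $p/n\rightarrow\alpha>0$, $\varepsilon$ is fixed and $g=1-\alpha-2\varepsilon>0$, then
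\[
\mathcal{R}_{m}\rightarrow\frac{\alpha+\varepsilon^{2}}{(1-2\varepsilon)g}\,e^{2H(\alpha)/g},\qquad H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha).
\]
Thus the MSE of every estimator grows exponentially in $1/g$ near breakdown. For a normal mean the growth is only polynomial (Peng and Neykov, 2026).
\end{itemize}

The theorem concerns what is statistically attainable. The estimator involves a search over subsamples, and we claim neither a fast algorithm nor small constants. Non-normal predictors and the case $p/n\rightarrow1$ are not treated.

In the proofs we write $q=p-1$ and $B=\binom{n}{q}$. For $0\leq j\leq n-p$ put
\[
N_{j}=n-j,\qquad\nu_{j}=N_{j}-q,\qquad R_{j}=\frac{n}{\sqrt{N_{j}\nu_{j}}}B^{1/\nu_{j}}.
\]
Then $R_{j}\geq1$ increases with $j$, and $\mathcal{R}_{m}=(p/n+m^{2}/n^{2})R_{2m}^{2}$. The identity $\binom{n}{N_{j}}\binom{N_{j}}{\nu_{j}}=B\binom{n-q}{\nu_{j}}$ and the bounds $(k/l)^{l}\leq\binom{k}{l}\leq(ek/l)^{l}$ give
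\begin{equation}
cR_{j}\leq\sqrt{\frac{N_{j}}{\nu_{j}}}\binom{n}{N_{j}}^{1/\nu_{j}}\leq eR_{j}. \label{binom}
\end{equation}

\subsection{The estimator}\label{secEst}

Each guess of the parameter and of the set of good observations will produce a ball that ought to contain the estimator. We choose the radii so that all these balls, enlarged by a constant factor, have a common point.

Let $\overline{m}=\lfloor(n-p-1)/2\rfloor$. For $S\subset\{1,\ldots,n\}$ let $r_{S}(b)=y_{S}-X_{S}b$ be the vector of residuals with indexes in $S$. Call $b_{S}$ the LSE based on $S$, and put $s_{S}=\|r_{S}(b_{S})\|$ and
\[
E_{S}(\tau)=\{b:\|X_{S}(b-b_{S})\|\leq\tau s_{S}\}.
\]
A set $I$ is \emph{admissible} if $|I|\geq n-\overline{m}$ and every $p+1$ of its rows $z_{i}$ are linearly independent. In that case $X_{S}$ has rank $p$ and $s_{S}>0$ for all $S\subset I$ with $|S|\geq n-2\overline{m}$. If no set is admissible we use the LSE. In the situations of Theorem \ref{main} this has probability zero or is impossible, so we assume from now on that there is an admissible set.

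Suppose first that $n\geq n_{0}=200/(1-\kappa)$.

\medskip
\emph{Constraints of the first kind.} Put $\tau_{mk}=R_{2\max(m,k)}/R_{m+k}\geq1$. Let $I$ be admissible with $|I|=n-m$, and let $\theta$ be arbitrary. Define $\varrho_{0}(I,\theta)$ as the least radius for which the ball $\mathcal{B}(I,\theta)=\{b:\|b-\beta\|_{\theta}\leq\varrho_{0}(I,\theta)\}$ has the following property: for all $0\leq k\leq\overline{m}$ and all $S\subset I$ with $|S|=n-m-k$,
\begin{equation}
\mathcal{B}(I,\theta)\text{ contains }E_{S}(\tau_{mk})\text{ if }k\leq m,\text{ and meets }E_{S}(\tau_{mk})\text{ if }k>m. \label{ball}
\end{equation}
Any two of these balls intersect. Indeed, if $|I_{1}|=n-m_{1}$ and $|I_{2}|=n-m_{2}$ with $m_{1}\leq m_{2}$, take $S\subset I_{1}\cap I_{2}$ of size $n-m_{1}-m_{2}$. The first ball meets $E_{S}(\tau_{m_{1}m_{2}})$ and the second one contains it.

Since the balls belong to different norms, a further step is needed to obtain a common point. Let $h=n-\overline{m}-\lfloor\overline{m}/2\rfloor$, and put
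\begin{align*}
M(I,\theta)&=\max\{\|r_{I}(b)\|:b\in\mathcal{B}(I,\theta)\},\\
\ell(I,\theta)&=\min\{\|X_{J}a\|:J\subset I,\ |J|=h,\ \|a\|_{\theta}=1\},\\
\varrho(I,\theta)&=M(I,\theta)/\ell(I,\theta).
\end{align*}
These quantities depend only on the rows in $I$, and $M(I,\theta)\geq\|r_{I}(\beta)\|\geq s_{I}>0$. As $X_{J}(b-\beta)=r_{J}(\beta)-r_{J}(b)$, for $J\subset I$ with $|J|\geq h$ we have
\begin{equation}
\|r_{J}(b)\|\leq\lambda M(I,\theta)\quad\Longrightarrow\quad\|b-\beta\|_{\theta}\leq(\lambda+1)\varrho(I,\theta). \label{resid}
\end{equation}
The constraints of the first kind are the pairs $(\theta,\varrho(I,\theta))$.

\medskip
\emph{Constraints of the second kind.} Let $\Prob_{n}$ be the empirical distribution and
\[
\omega(\theta)=\sqrt{p/n}+\sup_{a\in R^{p+1}}\left|\Prob_{n}(|a'z|\leq1)-\Prob_{\theta}(|a'z|\leq1)\right|.
\]
The constraints of the second kind are the pairs $(\theta,\omega(\theta))$ with $\omega(\theta)<\omega_{0}$, where $\omega_{0}$ is the constant of Lemma \ref{slab} below.

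\medskip
When $n<n_{0}$ a simpler choice suffices: we take $\varrho_{0}=0$ and $h=|I|-\overline{m}$, and drop the second kind. Note that (\ref{resid}) still holds.

Taking suprema over all constraints $(\theta,\varrho)$, define
\[
F(b)=\sup\frac{\|b-\beta\|_{\theta}}{\varrho},\qquad\|a\|_{\ast}=\sup\frac{\|a\|_{\theta}}{\varrho}.
\]
With the constant $A_{0}$ of Lemma \ref{feas} below, the ingredients of (\ref{dcml}) are
\[
\hb_{0}=\arg\min\{\|y-Xb\|:F(b)\leq A_{0}\},\qquad\widehat{d}(b_{1},b_{2})=\frac{p}{n}\|b_{1}-b_{2}\|_{\ast}^{2}.
\]
Thus $\hb_{0}$ itself maximizes the likelihood under distance constraints. It is unique, because $X$ has rank $p$ and the feasible set is convex, compact and, by Lemma \ref{feas}, nonempty. All radii are continuous in $\theta$, so the suprema may be taken over countable sets and the estimator is measurable.

Since $t=\min(1,A/\|\bls-\hb_{0}\|_{\ast})$, the triangle inequality gives
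\begin{equation}
F(\hb)\leq A_{0}+A,\qquad\text{and}\qquad\hb=\bls\ \text{ if }\ F(\bls)\leq A-A_{0}. \label{basic}
\end{equation}
The radii do not change when a regression, scale or affine transformation is applied to both the data and $\theta$. Hence $\hb_{0}$ and $\hb$ are equivariant on the samples having an admissible set.

\begin{lemma}\label{slab}
There is $\omega_{0}\in(0,(1-\kappa)/20]$, depending only on $\kappa$, such that the following hold for all $b$ when $n\geq n_{0}$ and $\omega(\theta)<\omega_{0}$.

(i) If $\omega(\theta_{1})<\omega_{0}$, then $\|b-\beta\|_{\theta}\leq2\|b-\beta_{1}\|_{\theta_{1}}+K(\omega(\theta)+\omega(\theta_{1}))$.

(ii) If $|I|\geq n/2$, then $8\|r_{I}(b)\|\geq\sigma\sqrt{n}\,(1+\|b-\beta\|_{\theta}^{2})^{1/2}$.

(iii) There is a set $J_{\theta}$ with $|J_{\theta}|\geq n-\lfloor\overline{m}/2\rfloor$ and $\|r_{J_{\theta}}(\beta)\|\leq K\sigma\sqrt{n}$.
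\end{lemma}

\textbf{Proof}: By invariance take $\theta=\theta_{0}$. Let $\Psi$ be the distribution function of $|\mathrm{N}(0,1)|$.

(i) Put $w=\omega(\theta)+\omega(\theta_{1})$, and let $\Sigma_{1}$ be the covariance matrix of $z$ under $\theta_{1}$. For every unit vector $a$ we have $|\Psi((a'\Sigma_{1}a)^{-1/2})-\Psi(1)|\leq w$. If $\omega_{0}$ is small, this gives $\|\Sigma_{1}-\mathbf{I}\|\leq Kw$ in operator norm. Reading $C_{1}$, $C_{1}\beta_{1}$ and $\sigma_{1}^{2}+\beta_{1}'C_{1}\beta_{1}$ from the blocks of $\Sigma_{1}$, we get $\|\beta_{1}\|\leq Kw$ and $\|\cdot\|\leq2\|\cdot\|_{\theta_{1}}$.

(ii) Under $\theta_{0}$ the residual $y-x'b$ has standard deviation $s=(1+\|b\|^{2})^{1/2}$. Since $\Psi(1/4)+\omega_{0}<1/4$, at most $n/4$ residuals have absolute value $\leq s/4$. So at least $n/4$ of those in $I$ exceed $s/4$ in absolute value.

(iii) Take $J_{\theta}=\{i:|y_{i}|\leq\Psi^{-1}(1-\omega_{0})\}$. Its complement has at most $2\omega_{0}n\leq\lfloor\overline{m}/2\rfloor$ elements. $\blacksquare$

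\begin{lemma}\label{feas}
There is $A_{0}$, depending only on $\kappa$, such that for every sample having an admissible set some $b$ satisfies $F(b)\leq A_{0}$.
\end{lemma}

\textbf{Proof}: Suppose $n<n_{0}$. As in least trimmed squares (Rousseeuw, 1984), let $I_{1}$ minimize $s_{I}$ among the admissible sets, and let $b=b_{I_{1}}$. For admissible $I$, the set $J=I\cap I_{1}$ has $|J|\geq|I|-\overline{m}$ and $\|r_{J}(b)\|\leq s_{I}\leq M(I,\theta)$. Thus $F(b)\leq2$ by (\ref{resid}).

Suppose that $n\geq n_{0}$ and that there are constraints of the second kind. Choose one of them with $\omega(\theta_{1})\leq2\inf\omega$, and take $b=\beta_{1}$. Lemma \ref{slab}(i) deals with the second kind. For the first kind, $J=I\cap J_{\theta_{1}}$ has $|J|\geq h$, and parts (iii) and (ii), applied to $\theta_{1}$, give
\[
\|r_{J}(\beta_{1})\|\leq K\sigma_{1}\sqrt{n}\leq K\|r_{I}(\beta)\|\leq KM(I,\theta).
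\]
Again (\ref{resid}) applies.

Finally, suppose that $n\geq n_{0}$ and that all constraints are of the first kind. Choose $(I_{1},\theta_{1})$ whose value $M_{1}$ of $M$ is at most twice the infimum, which is positive. Among the pairs $(I,\theta)$ with $|I\cap I_{1}|<h$, choose $(I_{2},\theta_{2})$ whose value $M_{2}$ is at most twice the infimum over those pairs. If there are none, repeat the first pair. Take $b\in\mathcal{B}(I_{1},\theta_{1})\cap\mathcal{B}(I_{2},\theta_{2})$, and consider any $(I,\theta)$.

If $|I\cap I_{1}|\geq h$, then $J=I\cap I_{1}$ satisfies $\|r_{J}(b)\|\leq M_{1}\leq2M(I,\theta)$. Otherwise put $J=I\cap(I_{1}\cup I_{2})$. Then $\|r_{J}(b)\|\leq M_{1}+M_{2}\leq4M(I,\theta)$, and
\[
|J|\geq2(n-\overline{m})-(h-1)-\overline{m}\geq h.
\]
Hence $F(b)\leq5$. $\blacksquare$

\subsection{Robustness}

By equivariance we assume in the rest of Section \ref{secReg} that the true parameter is $\theta_{0}$. For a random variable $V$ we write $|V|_{s}=(\E|V|^{s})^{1/s}$. For positive integers $k,l$ and $\lambda>0$ we have
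\begin{equation}
\Prob(\chi_{k}\leq\lambda)\leq(e\lambda^{2}/k)^{k/2},\qquad\E\chi_{k}^{l}\leq(k+l-1)^{l/2}. \label{chi}
\end{equation}
The first inequality is Chernoff's bound. The second follows from $\E\chi_{k}^{2l}=k(k+2)\cdots(k+2l-2)$.

\begin{lemma}\label{tails}
Let $S$ be a fixed set of size $N$ with $\nu=N-q\geq2$, and let $d_{1}$ be the smallest singular value of $X_{S}$. For $w>0$ put $\alpha=\sqrt{eN/\nu}/w$. Then for $\lambda>0$ and $\tau\geq1$,
\begin{align}
\Prob(d_{1}\leq\lambda)&\leq(K\lambda\sqrt{N}/\nu)^{\nu},\label{smin}\\
\Prob\Big(\max_{b\in E_{S}(\tau)}\|b\|>w\Big)&\leq(K\tau\alpha)^{\nu},\label{tmax}\\
\Prob\Big(\min_{b\in E_{S}(\tau)}\|b\|>w\Big)&\leq2\tau^{1-\nu}(2\alpha)^{\nu}\quad\text{if }\alpha\leq1/4.\label{tmin}
\end{align}
\end{lemma}

Inequality (\ref{smin}) is known (Chen and Dongarra, 2005), and we obtain it in passing. The factor $\tau^{1-\nu}$ in (\ref{tmin}) is what permits adaptation to $m$.

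\medskip
\textbf{Proof}: By the usual property of Wishart matrices, $\|b_{S}\|$ is distributed as a ratio $\chi_{p}/\chi_{\nu}$ of independent variables. Hence (\ref{chi}) gives
\begin{equation}
\Prob(\|b_{S}\|>w)\leq\alpha^{\nu}. \label{lstail}
\end{equation}
Let $d_{1}\leq\cdots\leq d_{p}$ be the singular values of $X_{S}$. In the basis of right singular vectors, $b_{S}$ has coordinates $g_{i}/d_{i}$. Here $g\sim\mathrm{N}_{p}(0,\mathbf{I})$, $s_{S}\sim\chi_{\nu-1}$ and $X_{S}$ are independent. Since $\|b_{S}\|\geq|g_{1}|/d_{1}$ and $\Prob(|g_{1}|>\sqrt{\nu})\geq c^{\nu}$, (\ref{lstail}) with $w=\sqrt{\nu}/\lambda$ yields (\ref{smin}).

The maximum in (\ref{tmax}) is at most $\|b_{S}\|+\tau s_{S}/d_{1}$. Apply (\ref{lstail}) to the first term. For the second, apply (\ref{smin}) conditionally on $s_{S}$ and use $\E s_{S}^{\nu}\leq(2\nu)^{\nu/2}$. This proves (\ref{tmax}).

Let $b^{[j]}$ be obtained from $b_{S}$ by setting its first $j$ coordinates to zero. Then $\|X_{S}(b^{[j]}-b_{S})\|^{2}=\gamma_{j}^{2}$, where $\gamma_{j}^{2}=\sum_{i\leq j}g_{i}^{2}$. By interlacing, $d_{i+j}$ is at least the $i$th smallest singular value of $X_{S}$ with its first $j$ columns deleted. So (\ref{lstail}) for that matrix gives $\Prob(\|b^{[j]}\|>w)\leq\alpha^{\nu+j}$ for $j<p$ and all $w$.

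Suppose that the minimum in (\ref{tmin}) exceeds $w$. As $b^{[0]}=b_{S}$ and $b^{[p]}=0$, there is $j<p$ with $\|b^{[j]}\|>w\geq\|b^{[j+1]}\|$. Then $b^{[j+1]}\notin E_{S}(\tau)$, that is, $s_{S}<\gamma_{j+1}/\tau$. Given $(X_{S},g)$, the last event has probability at most
\[
\tau^{1-\nu}\left(\frac{e\gamma_{j+1}^{2}}{\nu-1}\right)^{(\nu-1)/2}\leq\tau^{1-\nu}2^{(\nu-1)/2}\exp(\gamma_{j+1}^{2}/4).
\]
The weight $\exp(\gamma_{j+1}^{2}/4)$ has expectation $2^{(j+1)/2}$, and after normalization it doubles the variances of $g_{1},\ldots,g_{j+1}$. Therefore
\[
\E\left[\exp(\gamma_{j+1}^{2}/4);\,\|b^{[j]}\|>w\right]\leq2^{(j+1)/2}\,\Prob(\|b^{[j]}\|>w/\sqrt{2})\leq2^{(j+1)/2}(\sqrt{2}\alpha)^{\nu+j}.
\]
The probability in (\ref{tmin}) is thus at most $\tau^{1-\nu}\sum_{j\geq0}(2\alpha)^{\nu+j}$. $\blacksquare$

\begin{lemma}\label{moment}
Let $2m\leq n-p-2$, and let $\varrho^{\ast}=\max_{|I|=n-m}\varrho(I,\theta_{0})$ be computed from the uncontaminated sample. Then $|\varrho^{\ast}|_{5/2}\leq KR_{2m}$.
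\end{lemma}

\textbf{Proof}: For $k\leq\overline{m}$ the integer $\nu_{m+k}=(\nu_{2m}+\nu_{2k})/2$ is at least $3$, because $\nu_{2m}\geq3$ and $\nu_{2k}\geq2$. Let $\varrho_{0}^{\ast}$ be the maximum of $\varrho_{0}(I,\theta_{0})$ and $\ell^{\ast}$ the minimum of $\ell(I,\theta_{0})$ over $|I|=n-m$. With $\|Z\|$ the operator norm,
\begin{equation}
\varrho^{\ast}\leq(1+\varrho_{0}^{\ast})\,\frac{\|Z\|}{\sqrt{n}}\,\frac{\sqrt{n}}{\ell^{\ast}}. \label{three}
\end{equation}
Each moment of $\|Z\|/\sqrt{n}$ is bounded uniformly in $n$ and $p$. If $n<n_{0}$, then $\varrho_{0}^{\ast}=0$, and (\ref{smin}) gives $\Prob(1/\ell^{\ast}>\lambda)\leq K\lambda^{-3}$. H\"{o}lder's inequality settles this case.

Let $n\geq n_{0}$. We bound the probability that the radius $w=\lambda R_{2m}$ violates (\ref{ball}) for a given $k$ and some $S$. Put $j=m+k$ and $\nu=\nu_{j}$. If $k\leq m$, a union bound with (\ref{tmax}) and (\ref{binom}) gives at most
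\[
(K\tau_{mk}R_{j}/w)^{\nu}=(K/\lambda)^{\nu}.
\]
If $l=k-m\geq1$, then $\nu_{2m}=\nu+l$ and $\nu_{2k}=\nu-l>0$, so that $\nu_{2m}\leq2\nu$ and $N_{2m}\leq2N_{j}$. In particular $\sqrt{N_{j}/\nu}\leq\sqrt{2}R_{2m}$, and (\ref{tmin}) is applicable for $\lambda\geq K$. The union bound now gives
\[
(K/\lambda)^{\nu}\,(R_{j}/R_{2m})^{\nu}\,(R_{j}/R_{2k})^{\nu-1}.
\]
In the product of the last two factors, the exponent of $B$ is
\[
\frac{l}{\nu+l}-\frac{l(\nu-1)}{\nu(\nu-l)}\leq\frac{l}{\nu+l}-\frac{l}{\nu}<0,
\]
and the remaining terms contribute at most $2^{\nu}$. So the bound is again $(K/\lambda)^{\nu}$.

Different values of $k$ give different $\nu\geq3$. Summing over them, $\Prob(\varrho_{0}^{\ast}>\lambda R_{2m})\leq(K/\lambda)^{3}$, and hence $|1+\varrho_{0}^{\ast}|_{20/7}\leq KR_{2m}$.

Next, $h-q\geq(1-\kappa)n/4\geq50$. By (\ref{smin}) and a union bound over at most $2^{n}$ sets, $\Prob(\sqrt{n}/\ell^{\ast}>\lambda)\leq(K/\lambda)^{h-q}$, so that $|\sqrt{n}/\ell^{\ast}|_{40}\leq K$. Apply H\"{o}lder's inequality to (\ref{three}) with $2/5=7/20+1/40+1/40$. $\blacksquare$

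\medskip
We now prove part (a) of the theorem. Call $\omega^{\ast}$ the value of $\omega(\theta_{0})$ at the uncontaminated sample. For a class of sets of Vapnik-Chervonenkis dimension $V$, the expected supremum of $|\Prob_{n}-\Prob|$ is at most $K\sqrt{V/n}$ (Vershynin, 2018, Theorem 8.3.23). Our sets are intersections of two half-spaces, so $V\leq Kp$. The bounded differences inequality then gives
\begin{equation}
\Prob\left(\omega^{\ast}\sqrt{n/p}>K+\lambda\right)\leq e^{-2p\lambda^{2}},\qquad\lambda>0. \label{vc}
\end{equation}

Let $Z^{\ast}$ differ from $Z$ in at most $m$ rows, and let $I$ consist of $n-m$ unchanged rows. Outside a null set of samples $Z$, the set $I$ is admissible, and (\ref{basic}) gives $\|\hb(Z^{\ast})\|\leq(A_{0}+A)\varrho^{\ast}$. At $Z^{\ast}$ we have $\omega(\theta_{0})\leq w$, where $w=\omega^{\ast}+m/n$. So if $n\geq n_{0}$ and $w<\omega_{0}$, we also have $\|\hb(Z^{\ast})\|\leq(A_{0}+A)w$. In all other cases $w\geq c$. It follows that
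\[
\sup_{Z^{\ast}}\|\hb(Z^{\ast})\|\leq KAw(1+\varrho^{\ast}).
\]
By (\ref{vc}), $|w|_{45/2}\leq K(\sqrt{p/n}+m/n)$. Lemma \ref{moment} and H\"{o}lder's inequality show that the right-hand side above has $L^{9/4}$ norm at most $KA\sqrt{\mathcal{R}_{m}}$. This proves (a).

Since $F(\hb_{0})\leq A_{0}$ and $B\leq2^{n}$, the same argument with $m=0$ gives
\begin{equation}
\big|\,\|\hb_{0}\|\,\big|_{9/4}\leq K\sqrt{\mathcal{R}_{0}}\leq K\sqrt{p/n}. \label{init}
\end{equation}

\subsection{Efficiency}

Here the sample is uncontaminated. Put $s=\|y-X\bls\|$ and
\[
Q=\frac{s}{\min_{|I|=n-\overline{m}}s_{I}}\geq1,\qquad U=\sqrt{n/p}\,(\omega^{\ast}+\|\bls\|)\geq1.
\]
We claim that
\begin{equation}
F(\bls)\leq KQU. \label{QU}
\end{equation}
For a constraint of the first kind, $\|r_{I}(\bls)\|\leq s\leq QM(I,\theta)$, and (\ref{resid}) bounds its contribution to $F$ by $Q+1$. Consider one of the second kind, and recall that $\omega(\theta)\geq\sqrt{p/n}$. If $\omega^{\ast}<\omega_{0}$, Lemma \ref{slab}(i) with $\theta_{1}=\theta_{0}$ bounds its contribution by $KU$. If $\omega^{\ast}\geq\omega_{0}$, parts (ii) and (iii) give
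\[
\sigma\sqrt{n}\,\|\bls-\beta\|_{\theta}\leq8s\leq8Qs_{J_{\theta}}\leq KQ\sigma\sqrt{n}.
\]
The contribution is then at most $KQ\sqrt{n/p}\leq KQU/\omega_{0}$. This proves (\ref{QU}).

Consider the nonnegative random variables $V$ such that $\Prob(V>\lambda)\leq(K/\lambda)^{cp}$ for all $\lambda>0$. The sum and the product of two of them have the same property, with other constants. By (\ref{vc}) and (\ref{chi}), the property holds for $\omega^{\ast}\sqrt{n/p}$, for $s/\sqrt{n}$, and for $\sqrt{n/p}\,\|\bls\|$, which is distributed as $(\chi_{p}/\sqrt{p})(\sqrt{n}/\chi_{n-q})$. It also holds for $\sqrt{n}/\min s_{I}$, since there are at most $2^{n}$ sets $I$ and each $s_{I}$ has at least $(1-\kappa)n/2$ degrees of freedom. Hence it holds for $QU$, and (\ref{basic}) and (\ref{QU}) yield
\[
\pi_{A}=\Prob(\hb\neq\bls)\leq(K/A)^{cp}.
\]

The point $\hb$ lies on the segment joining $\hb_{0}$ and $\bls$. By convexity, H\"{o}lder's inequality and (\ref{init}),
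\[
\E\|\hb\|^{2}\leq\E\|\bls\|^{2}+\E\left[\|\hb_{0}\|^{2};\,\hb\neq\bls\right]\leq\frac{p}{n-p-1}\left(1+K\pi_{A}^{1/9}\right).
\]
After a change of constants, this is part (b).

\subsection{Distribution of the estimator}

By equivariance, the law of $C^{1/2}(\hb-\beta)/\sigma$ under $\theta$ is that of $\hb$ under $\theta_{0}$. The latter is spherical, because rotating the predictors rotates $\hb$ and preserves the distribution of the sample. This invariance argument is the one applied to the limit law by Maronna and Yohai (2015), and to M-estimators by El Karoui et al.\ (2013).

Under $\theta_{0}$ a coordinate of $\bls$ is distributed as $\mathrm{N}(0,1)/\chi_{n-p+1}$, with independent terms. Since $\hb=\bls$ with probability at least $1-\eta^{p}$, part (c) follows. For the same reason, under the model the classical confidence intervals and ellipsoids lose at most $\eta^{p}$ of their coverage when centered at $\hb$.

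\subsection{Breakdown point}

The condition $m<(n-p)/2$ means $m\leq\overline{m}$. Under the assumption of (d), any $n-m$ unchanged rows form an admissible set $I$, and (\ref{basic}) gives $\|\hb(Z^{\ast})\|\leq(A_{0}+A)\varrho(I,\theta_{0})$. This bound is finite and depends only on the original rows in $I$. There are finitely many sets $I$, so (d) follows.

\section{Lower bound}\label{secLow}

It remains to prove (e). We take $\sigma=1$ and $C=\mathbf{I}$, and write $N=n-2m$ and $\nu=N-q$. Call $P$ the law of an $n\times(p+1)$ matrix with independent standard normal entries.

\begin{lemma}\label{couple}
Let $X,u,\widetilde{u},\Delta$ be jointly distributed, and let $\mathcal{E}$ be the event that $\widetilde{u}_{i}=u_{i}-x_{i}'\Delta$ for at least $N$ indexes. Let $T$ be any estimator.

(i) If $(X,u)$ and $(X,\widetilde{u})$ both have law $P$, then $4\MSE_{m}(T)\geq\E[\|\Delta\|^{2};\mathcal{E}]$.

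(ii) If both have density $f$ with respect to $P$, the event $\mathcal{E}$ is sure and $\|\Delta\|$ is constant, then $4\MSE_{m}(T)\geq\|\Delta\|^{2}/\E_{P}f^{2}$.
\end{lemma}

\textbf{Proof}: Let $L(\beta,X,u)$ be the supremum of $\|T-\beta\|$ over all changes of at most $m$ responses in $(X,X\beta+u)$. On $\mathcal{E}$ the vectors $X\beta+u$ and $X(\beta+\Delta)+\widetilde{u}$ differ in at most $2m$ places, so some vector differs from each of them in at most $m$. Thus on $\mathcal{E}$
\[
\|\Delta\|\leq L(\beta,X,u)+L(\beta+\Delta,X,\widetilde{u}),
\]
and this remains true when the three terms are truncated at a level $\lambda$.

Draw $\beta\sim\mathrm{N}_{p}(0,\tau^{2}\mathbf{I})$ independently of the rest. As $\tau\rightarrow\infty$, the total variation distance between $(\beta+\Delta,X,\widetilde{u})$ and $(\beta,X,\widetilde{u})$ tends to zero. For (i), take $L^{2}$ norms and let first $\tau$ and then $\lambda$ tend to infinity. For (ii), take expectations with $\lambda=\|\Delta\|$. By the Cauchy-Schwarz inequality, each term on the right has upper limit at most $(\MSE_{m}(T)\,\E_{P}f^{2})^{1/2}$. $\blacksquare$

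\subsection{Two elementary bounds}

Suppose $\nu\geq1$ and fix $S$ of size $N$. Let $(X,u)\sim P$, let $b_{S}$ be the LSE of $u_{S}$ on $X_{S}$, and put $\Delta=2b_{S}$. Define $\widetilde{u}_{S}=u_{S}-X_{S}\Delta$, and $\widetilde{u}=u$ outside $S$. Given $X$ this is an orthogonal transformation of $u$. Lemma \ref{couple}(i) yields
\[
\MSE_{m}(T)\geq\E\,\chi_{p}^{2}/\chi_{\nu}^{2}.
\]
The right-hand side is infinite for $\nu=1,2$. One of these values occurs for some $m$, and $\MSE_{m}$ is nondecreasing in $m$. This proves (e) for $2m\geq n-p-1$. From now on $\nu\geq3$, and the bound equals $p/(\nu-2)\geq p/n$.

Next fix $\Delta$ with $\|\Delta\|=2\tan(\pi m/n)$. Given $X$, couple the normal variables $u_{i}$ and $\widetilde{u}_{i}+x_{i}'\Delta$ maximally, independently over $i$. They differ with unconditional probability $(2/\pi)\arctan(\|\Delta\|/2)=2m/n$. A binomial variable with integer mean has that mean as a median, so $\Prob(\mathcal{E})\geq1/2$. Hence
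\[
\MSE_{m}(T)\geq\tfrac{1}{2}\tan^{2}(\pi m/n)\geq cm^{2}/N^{2}.
\]

Put $\Lambda=\nu^{-1}\log B$, and let $\Lambda_{0}\geq1$ be a constant depending only on $\kappa$, to be chosen below. Since $\log B\geq q\log(1/\kappa)$, we have
\begin{equation}
q\leq K\nu\Lambda. \label{qbound}
\end{equation}
If $\Lambda\leq\Lambda_{0}$, then $B^{2/\nu}$ and $N/\nu$ are bounded. Using $n^{2}\leq2N^{2}+8m^{2}$ we get $\mathcal{R}_{m}\leq K(p/n+m^{2}/N^{2})$, and the two bounds above prove (e).

\subsection{Contamination near the breakdown point}

Assume now that $\Lambda>\Lambda_{0}$, which implies $q\geq1$. We shall hide in the sample $N$ points that lie very close to a hyperplane. In this subsection $c$ and $K$ do not depend on $\Lambda_{0}$, nor on the constants $D$ and $\epsilon$ introduced below.

From $\nu\Lambda=\log B\leq q\log(en/q)$ we obtain
\[
\frac{N}{\sqrt{nq}}\leq\sqrt{q/n}\left(1+\frac{\log(en/q)}{\Lambda}\right)\leq\sqrt{\kappa}+\frac{2}{\Lambda}.
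\]
Put $\gamma=N/n$ and $\kappa_{1}=(1+\kappa)/2$. For large $\Lambda_{0}$ it follows that
\begin{equation}
\gamma N\leq\kappa_{1}q,\qquad\gamma\leq\kappa_{1}. \label{gamma}
\end{equation}
In particular $q\log(n/N)\geq(q/2)\log(n/q)\geq c\nu\Lambda$. With (\ref{qbound}), this shows that $G=\binom{n}{N}^{1/\nu}$ satisfies
\begin{equation}
G\geq(n/N)^{N/\nu}\geq\frac{e^{c\Lambda}}{\gamma},\qquad\frac{Nn}{\nu^{2}G}\leq K\Lambda^{2}e^{-c\Lambda}. \label{G}
\end{equation}
For a constant $D\geq1$ define
\[
a=\frac{D}{G}\sqrt{\nu/N}.
\]
By (\ref{gamma}) and (\ref{G}),
\begin{equation}
a^{2}N\leq D^{2}e^{-c\Lambda}\min(q,\nu). \label{asmall}
\end{equation}
We choose $\Lambda_{0}$ after $D$, so that $a$ is as small as needed and $G\geq D$. By (\ref{binom}) and $n\leq B$ we also have $\log(e/a)\leq K\nu\Lambda$.

\medskip
\emph{The coupling.} Draw a unit vector $v$ and a set $S$ of size $N$, uniformly and independently. Write $x_{i}=\xi_{i}v+x_{i}^{\perp}$ with $x_{i}^{\perp}\perp v$, and put
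\[
\mu_{i}=a\,\frac{1_{S}(i)-\gamma}{1-\gamma}.
\]
Given $(v,S)$, the triples $(\xi_{i},u_{i},\widetilde{u}_{i})$ are independent and are generated as follows.

\begin{itemize}
\item For $i\in S$, $u_{i}$ and $\widetilde{u}_{i}$ are independent standard normal, and $\xi_{i}=a(u_{i}-\widetilde{u}_{i})$.

\item For $i\notin S$, $(\xi_{i},u_{i})$ is normal with standard marginals and correlation $\mu_{i}$, and $\widetilde{u}_{i}=-u_{i}$.
\end{itemize}

In both cases $\E\xi_{i}u_{i}=\mu_{i}$. The correlation outside $S$ is chosen so that $\sum\mu_{i}=0$.

The vectors $x_{i}^{\perp}$ are independent of the triples. With respect to the law of $n$ independent standard normal vectors in $v^{\perp}$, they have a density $V$ proportional to $|\det(x_{i}^{\perp}:i\in S^{0})|$, where $S^{0}$ consists of the first $q$ elements of $S$. This weight serves to remove a power of $q$ from the estimates below, which would matter for small $\nu$.

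Let $\Delta=v/a$. Then $\widetilde{u}_{i}=u_{i}-x_{i}'\Delta$ on $S$. The law of $(X,\widetilde{u})$ given $(v,S)$ equals that of $(X,u)$ given $(-v,S)$, so both pairs have the same density $f$ with respect to $P$. By (\ref{binom}), $a^{-2}\geq c\mathcal{R}_{m}/D^{2}$. In view of Lemma \ref{couple}(ii), the next lemma completes the proof of Theorem \ref{main}.

\begin{lemma}
The constants $D$ and $\Lambda_{0}$ can be chosen, depending only on $\kappa$, so that $\E_{P}f^{2}\leq K$.
\end{lemma}

\textbf{Proof}: Given $(v,S)$ the density is $\varphi V$, where $\varphi$ is the normal likelihood ratio of the pairs $(\xi_{i},u_{i})$. Take independent copies $(v_{1},S_{1})$ and $(v_{2},S_{2})$, and put
\[
\rho=v_{1}'v_{2},\qquad w=1-\rho^{2},\qquad J=|S_{1}\cap S_{2}|.
\]
Then $w$ has the Beta$(q/2,1/2)$ distribution, $J$ is hypergeometric with mean $\gamma N$, and they are independent. The quantity $\E_{P}f^{2}$ is the average of
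\[
\E_{P}(\varphi_{1}\varphi_{2}V_{1}V_{2})=\E_{P}(\varphi_{1}\varphi_{2})\ \E_{12}(V_{1}V_{2}),
\]
where $\E_{12}$ refers to the law with density proportional to $\varphi_{1}\varphi_{2}$.

\medskip
\emph{Step 1: the law $\E_{12}$.} Under $\varphi$, the quadratic form in the density of row $i$ is $\|x\|^{2}+u^{2}+\psi_{i}$, where
\[
\psi_{i}=(\xi/a-u)^{2}-\xi^{2}\quad(i\in S),\qquad\psi_{i}=\frac{(\xi-\mu_{i}u)^{2}}{1-\mu_{i}^{2}}-\xi^{2}\quad(i\notin S).
\]
We have $(\xi/a-u)^{2}\geq\xi^{2}/(5a^{2})-u^{2}/4$ and $|\mu_{i}|\leq Ka$. So for small $a$,
\[
\psi_{i}\geq1_{S}(i)\frac{\xi^{2}}{10a^{2}}-\frac{\|x\|^{2}+u^{2}}{4}.
\]
Under $\E_{12}$ the form is $\|x\|^{2}+u^{2}+\psi_{1i}+\psi_{2i}$. Hence this law is well defined, and its rows are independent centered normal vectors with covariance at most $2\mathbf{I}$. For $i\in S_{1}\cap S_{2}$, both $x_{i}'v_{1}$ and $x_{i}'v_{2}$ have variance at most $10a^{2}$.

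\medskip
\emph{Step 2: the normal factor.} Consider two centered normal laws with covariances $\mathbf{I}+M_{1}$ and $\mathbf{I}+M_{2}$. The product of their densities relative to the standard normal law has integral $\det(\mathbf{I}-M_{1}M_{2})^{-1/2}$, whenever the integral is finite. For row $i$ the determinant reduces to one of order two, and equals
\[
(1-\mu_{1i}\mu_{2i}\rho)^{2}-1_{S_{1}\cap S_{2}}(i)\,(1-2a^{2})^{2}\rho^{2}.
\]
Since $(1-2a^{2})/(1-a^{2}\rho)\leq1-a^{2}$, it follows that
\[
\E_{P}(\varphi_{1}\varphi_{2})\leq(w+a^{2}(1-w))^{-J/2}\prod_{i=1}^{n}(1-\mu_{1i}\mu_{2i}\rho)^{-1}.
\]
We have $\sum\mu_{1i}\mu_{2i}=a^{2}(J-\gamma N)/(1-\gamma)^{2}$ and $\sum\mu_{1i}^{2}\mu_{2i}^{2}\leq Ka^{2}N$. As $-\log(1-z)\leq z+z^{2}$ for $|z|\leq1/2$, the logarithm of the last product is at most $Ka^{2}N\{\rho^{2}+(J/N-\gamma)^{2}\}$. Given $\epsilon\in(0,1)$, (\ref{asmall}) shows that for large $\Lambda_{0}$
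\begin{equation}
\E_{P}(\varphi_{1}\varphi_{2})\leq(w+a^{2}(1-w))^{-J/2}\exp\left[\epsilon\min(q,\nu)\{\rho^{2}+(J/N-\gamma)^{2}\}\right]. \label{kernel}
\end{equation}

\emph{Step 3: the determinants.} We show that
\begin{equation}
\E_{12}(V_{1}V_{2})\leq K\sqrt{\frac{q}{1+(q-J)_{+}}},\qquad\E_{12}(V_{1}V_{2})\leq\frac{K\sqrt{q}\,a^{2}}{w+a^{2}}\ \text{ if }J=N. \label{dets}
\end{equation}
Let $Y$ be the $n\times(q-1)$ matrix of coordinates of the $x_{i}$ orthogonal to $v_{1}$ and $v_{2}$. Under both $P$ and $\E_{12}$ it is standard normal and independent of the other coordinates. Given $Y$, the determinant in $V_{1}$ is a linear form in the independent centered variables $\zeta_{i}=x_{i}'(v_{2}-\rho v_{1})/\sqrt{w}$.

Under $P$ the $\zeta_{i}$ are standard normal. By Step 1, under $\E_{12}$ their variances are at most $\varsigma^{2}$, where $\varsigma^{2}=2$ in general and
\[
\varsigma^{2}=\min(2,40a^{2}/w)\leq42a^{2}/(w+a^{2})\quad\text{if }J=N.
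\]
The same holds for $V_{2}$. With $\overline{V}_{k}=\E_{P}(V_{k}|Y)$ we therefore have
\[
\E_{12}(V_{k}^{2}|Y)\leq\varsigma^{2}\E_{P}(V_{k}^{2}|Y)=(\pi/2)\varsigma^{2}\,\overline{V}_{k}^{2},
\]
and so $\E_{12}(V_{1}V_{2})\leq(\pi/2)\varsigma^{2}\E_{P}(\overline{V}_{1}\overline{V}_{2})$.

Let $O=S_{1}^{0}\cap S_{2}^{0}$ and $l=|O|\leq\min(J,q)$. Given $Y_{O}$, the variables $\overline{V}_{1}$ and $\overline{V}_{2}$ are independent and identically distributed. By Jensen's inequality, $\E_{P}(\overline{V}_{1}\overline{V}_{2})$ is at most the second moment of $\E_{P}(V_{1}|x_{i}^{\perp},i\in O)$, where $\perp$ refers to $v_{1}$. Gram-Schmidt orthogonalization shows that this conditional expectation is distributed as $\prod_{k=q-l+1}^{q}\chi_{k}/\E\chi_{k}$, with independent factors. Since $\E\chi_{k}\,\E\chi_{k+1}=k$, its second moment telescopes to $\E\chi_{q+1}/\E\chi_{q-l+1}$. This proves (\ref{dets}).

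\medskip
\emph{Step 4: integration over $w$.} Let $\mathrm{Be}$ be the beta function and $\Phi_{k}=\E(w+a^{2}(1-w))^{-k/2}$. For $0\leq s<q$,
\begin{equation}
\E w^{-s/2}=\mathrm{Be}\left(\frac{q-s}{2},\frac{1}{2}\right)\Big/\mathrm{Be}\left(\frac{q}{2},\frac{1}{2}\right). \label{beta}
\end{equation}
This is at most $K\sqrt{q}$ when $s\leq q-1$, and is bounded when $s/q$ is bounded away from one.

The density of $w$ is at most $K\sqrt{q}\,w^{q/2-1}(1-w)^{-1/2}$. Bound $w+a^{2}(1-w)$ below by $w$ for $w\geq1/2$, and by $w+a^{2}/2$ otherwise. For $i\geq0$ this gives
\[
\Phi_{q+i}\leq K\sqrt{q}\left(2^{i/2}+\int_{0}^{1/2}w^{q/2-1}(w+a^{2}/2)^{-(q+i)/2}dw\right).
\]
For $i=0$ the integral is at most $K\log(e/a)$. For $i\geq1$ it is at most $(2/a^{2})^{i/2}\mathrm{Be}(q/2,i/2)$, and Stirling's formula gives $\mathrm{Be}(q/2,i/2)\leq K(i/(q+i))^{i/2}$. If $i\leq\nu+2$, then $i/(q+i)\leq2\nu/N$. By the definition of $a$,
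\begin{equation}
\Phi_{q}\leq K\sqrt{q}\,\nu\Lambda,\qquad\Phi_{q+i}\leq K^{\nu}\sqrt{q}\,(G/D)^{i}\quad(1\leq i\leq\nu+2). \label{Phi}
\end{equation}

\emph{Step 5: summation over $J$.} We average the product of (\ref{kernel}) and (\ref{dets}) over four ranges. Put $\kappa_{2}=(1+\kappa_{1})/2$. The exponential bounds for binomial tails hold also for the hypergeometric distribution (Hoeffding, 1963). With (\ref{gamma}) they give
\[
\Prob(|J-\gamma N|\geq\lambda)\leq2e^{-2\lambda^{2}/N},\qquad\Prob(J>\kappa_{2}q)\leq e^{-cq}.
\]

If $J\leq\kappa_{2}q$, the first bound in (\ref{dets}) is at most $K$. Since $\exp(\epsilon q\rho^{2})\leq w^{-\epsilon q}$, this range contributes at most
\[
K\,\E w^{-(\kappa_{2}+2\epsilon)q/2}\ \E\exp\{(J-\gamma N)^{2}/N\}.
\]
By (\ref{beta}), this is at most $K$ when $\epsilon\leq(1-\kappa_{2})/4$.

The range $\kappa_{2}q<J<q$ contributes at most $Kq\,e^{2\epsilon q}e^{-cq}$, by (\ref{beta}). We fix $\epsilon$ small enough for this to be bounded too.

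For $J\geq q$ we bound the exponential in (\ref{kernel}) by $e^{2\nu}$. The value $J=N$ has probability $G^{-\nu}$. By the second bound in (\ref{dets}) and by (\ref{Phi}), it contributes at most
\[
K^{\nu}G^{-\nu}\sqrt{q}\,a^{2}\Phi_{N+2}\leq K^{\nu}\frac{q\nu}{N}D^{-\nu}\leq(K/D)^{\nu}.
\]

Finally let $J=N-j$ with $1\leq j\leq\nu$. Since $\nu^{j}/j!\leq e^{\nu}$,
\[
\Prob(J=N-j)=G^{-\nu}\binom{N}{j}\binom{n-N}{j}\leq G^{-\nu}e^{2\nu}\left(\frac{Nn}{\nu^{2}}\right)^{j}.
\]
By (\ref{dets}), (\ref{Phi}), (\ref{qbound}) and (\ref{G}), this value contributes at most
\[
K^{\nu}q\nu\Lambda\,D^{-\nu}\left(\frac{DNn}{\nu^{2}G}\right)^{j}\leq(K/D)^{\nu}\Lambda^{2}\left(KD\Lambda^{2}e^{-c\Lambda}\right)^{j}.
\]

Choose $D$ so that $K/D\leq1$ in the last two contributions. Then choose $\Lambda_{0}$ large enough for the earlier requirements, and so that $\Lambda^{2}\sum_{j\geq1}(KD\Lambda^{2}e^{-c\Lambda})^{j}\leq1$ for all $\Lambda>\Lambda_{0}$. The four contributions are now bounded. $\blacksquare$

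\bigskip
\noindent\textbf{References}

Azar, E., Feldman, M.J. and Nadler, B. (2025), ``Robustness of OLS to Sample Removals: Theoretical Analysis and Implications'', arXiv:2512.23069.

Bondell, H.D. and Stefanski, L.A. (2013), ``Efficient Robust Regression via Two-Stage Generalized Empirical Likelihood'', \emph{Journal of the American Statistical Association}, 108, 644--655.

Chen, M., Gao, C. and Ren, Z. (2018), ``Robust Covariance and Scatter Matrix Estimation under Huber's Contamination Model'', \emph{The Annals of Statistics}, 46, 1932--1960.

Chen, Z. and Dongarra, J.J. (2005), ``Condition Numbers of Gaussian Random Matrices'', \emph{SIAM Journal on Matrix Analysis and Applications}, 27, 603--620.

Dalalyan, A.S. and Minasyan, A. (2022), ``All-in-One Robust Estimator of the Gaussian Mean'', \emph{The Annals of Statistics}, 50, 1193--1219.

Davies, P.L. (1993), ``Aspects of Robust Linear Regression'', \emph{The Annals of Statistics}, 21, 1843--1899.

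Diakonikolas, I., Gao, C., Kane, D.M., Pensia, A. and Xie, D. (2026), ``Robust Regression with Adaptive Contamination in Response: Optimal Rates and Computational Barriers'', arXiv:2604.04228.

Diakonikolas, I., Kane, D.M., Pensia, A. and Pittas, T. (2023), ``Near-Optimal Algorithms for Gaussians with Huber Contamination: Mean Estimation and Linear Regression'', arXiv:2312.01547.

Donoho, D.L. and Liu, R.C. (1988), ``The `Automatic' Robustness of Minimum Distance Functionals'', \emph{The Annals of Statistics}, 16, 552--586.

El Karoui, N., Bean, D., Bickel, P.J., Lim, C. and Yu, B. (2013), ``On Robust Regression with High-Dimensional Predictors'', \emph{Proceedings of the National Academy of Sciences}, 110, 14557--14562.

Gao, C. (2020), ``Robust Regression via Multivariate Regression Depth'', \emph{Bernoulli}, 26, 1139--1170.

Gervini, D. and Yohai, V.J. (2002), ``A Class of Robust and Fully Efficient Regression Estimators'', \emph{The Annals of Statistics}, 30, 583--616.

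Hoeffding, W. (1963), ``Probability Inequalities for Sums of Bounded Random Variables'', \emph{Journal of the American Statistical Association}, 58, 13--30.

Lepski, O.V. (1990), ``On a Problem of Adaptive Estimation in Gaussian White Noise'', \emph{Theory of Probability and Its Applications}, 35, 454--466.

Maronna, R.A. and Yohai, V.J. (2015), ``High Finite-Sample Efficiency and Robustness Based on Distance-Constrained Maximum Likelihood'', \emph{Computational Statistics and Data Analysis}, 83, 262--274. Theorem numbering refers to arXiv:1311.5187.

Peng, T. and Neykov, M. (2026), ``Minimax Rates for Robust Gaussian Mean Estimation Near the Breakdown Point under Constraints'', arXiv:2610.36283.

Perry, A., Wein, A.S., Bandeira, A.S. and Moitra, A. (2018), ``Optimality and Sub-optimality of PCA I: Spiked Random Matrix Models'', \emph{The Annals of Statistics}, 46, 2416--2451.

Rousseeuw, P.J. (1984), ``Least Median of Squares Regression'', \emph{Journal of the American Statistical Association}, 79, 871--880.

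Smucler, E. and Yohai, V.J. (2015), ``Highly Robust and Highly Finite Sample Efficient Estimators for the Linear Model'', in \emph{Modern Nonparametric, Robust and Multivariate Methods}, K. Nordhausen and S. Taskinen (eds.), Springer.

Steinhardt, J., Charikar, M. and Valiant, G. (2018), ``Resilience: A Criterion for Learning in the Presence of Arbitrary Outliers'', in \emph{9th Innovations in Theoretical Computer Science Conference}.

Vershynin, R. (2018), \emph{High-Dimensional Probability}, Cambridge University Press.

Yohai, V.J. (1987), ``High Breakdown-Point and High Efficiency Robust Estimates for Regression'', \emph{The Annals of Statistics}, 15, 642--656.

Yohai, V.J. and Zamar, R.H. (1997), ``Optimal Locally Robust M-estimates of Regression'', \emph{Journal of Statistical Planning and Inference}, 64, 309--323.

\end{document}
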